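# The order of convergence and the asymptotic error constant in the PIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** For drift-controlled diffusions with a uniformly concave reward, Howard's Policy Improvement Algorithm (PIA) is known to converge locally at least quadratically. We ask for its asymptotic error constant.

We take smooth, uniformly elliptic data on a bounded domain, impose a mild non-degeneracy condition on the control, and consider any convergent run from a non-optimal policy. The order is exactly two: the error after $i$ steps is $q^{2^i(1+o(1))}$ for some $q\in(0,1)$. With a finite horizon, the error constant in the Schauder norm is nevertheless always zero, so the convergence is Q-superquadratic. For exit problems in which the drift can be steered in every direction, the maximal error lies between $cq^{2^i}$ and $Ciq^{2^i}$.

For undiscounted radial exit problems in a ball, with isotropic noise and a radial initial policy, the error forms a boundary layer of width $2^{-i}$, and we find the error constant in the supremum norm explicitly. For general exit problems the Schauder constant need not exist. The shape of the error can neither settle nor alternate, but it can cycle with period three.

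## 1. Introduction

In [1], Maeda and Jacka studied the PIA for a drift-controlled diffusion in a bounded domain, with a running reward that is uniformly concave in the control. Let $W_i$ be the gain in value at step $i$. They showed that

$$\|W_{i+1}\|_{2,\beta}\le C\|W_i\|_{2,\beta}^2\tag{1.1}$$

in the elliptic case, and stated the same for the parabolic case. This reflects the fact that the PIA is Newton's method [2]. Later work established global geometric convergence on a finite horizon [3] and global superlinear convergence on domains [4]. Ma, Wang and Zhang [5] obtained bounds of the form $C\eta^{2^i}$ for entropy-regularised problems. Gomes, Guo, Kim, Tran and Zhang [6] proved the quadratic estimate for parabolic equations on the whole space, including nonconvex and fully nonlinear ones. All of these are upper bounds, and none is better than quadratic.

When Newton's method is applied to a simple root of a scalar equation $F=0$, the ratio of each error to the square of its predecessor tends to $|F''/2F'|$. We ask what takes the place of this constant in the PIA. Does

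$$\Gamma_i:=\|W_{i+1}\|_{2,\beta}\big/\|W_i\|_{2,\beta}^2$$

converge, and is (1.1) sharp? We have not found this question in the literature.

One would expect the error to settle to a limiting shape that determines the constant. The maximum principle forbids this, and the answer turns out to depend on the type of problem. For convergent runs under the assumptions of Section 3, we prove a lower bound which shows that the order is exactly two. In the parabolic case we prove that $\Gamma_i\to0$, so (1.1) is never sharp. In the elliptic case $\Gamma_i$ may decay geometrically, or it may oscillate between positive values.

Section 2 describes the problem and Section 3 states the results. Section 4 contains an example that can be computed by hand, and Section 5 lists some remaining questions. The proofs are in the Appendix.

## 2. Setup

Let $\mathcal E\subset\mathbb R^n$ be a bounded domain with smooth boundary. A Markov policy $\pi$ with values in $\mathbb R^d$ drives the process

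$$dZ=(\mathbf M(Z)\pi+\mathbf b(Z))\,dt+\sigma(Z)\,dB .$$

The running reward is $f(x,\pi)$, the reward on stopping is $g$, and the discount rate is $\alpha\ge0$. All data are smooth up to the boundary, and $a=\frac12\sigma\sigma^T$ is uniformly elliptic.

In the *elliptic case* the process stops on leaving $\mathcal E$, and we put $\mathcal D=\mathcal E$. In the *parabolic case* it also stops at a horizon $T$. Then $t$ denotes the time remaining, $\mathcal D=(0,T)\times\mathcal E$, and "boundary" means parabolic boundary. The payoff $V^\pi$ equals $g$ on the boundary and solves

$$(\partial_t-a:D^2+\alpha)V^\pi=(\mathbf M\pi+\mathbf b)\cdot\nabla V^\pi+f(x,\pi).$$

Here and below, $\partial_t$ is omitted in the elliptic case. Define

$$H(x,p)=\max_{\pi\in\mathbb R^d}\{(\mathbf M(x)\pi+\mathbf b(x))\cdot p+f(x,\pi)\}.$$

The PIA starts from a Hölder continuous policy $\pi_0$ and takes $\pi_{i+1}$ to be the maximiser at $p=\nabla V^{\pi_i}$. We write

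$$V_i=V^{\pi_i},\qquad W_i=V_{i+1}-V_i .$$

Fix $\beta\in(0,1)$. The Hölder norms on $\mathcal D$, parabolic where appropriate, are $\|\cdot\|_{0,\beta}$ and $\|\cdot\|_{2,\beta}$. Positive constants $c$ and $C$ may depend on the problem and on $\pi_0$, but not on $i$. We write $x\asymp y$ for $cy\le x\le Cy$, and $Q[p]$ for $p^TQp$.

## 3. Main Results

**Assumption 1.** The reward is uniformly concave in the control: $f_{\pi\pi}\le-cI$.

**Assumption 2.** Every $u\in C^1(\bar{\mathcal E})$ that vanishes on $\partial\mathcal E$ satisfies $\int_{\mathcal E}|u|\le C\int_{\mathcal E}|\mathbf M^T\nabla u|$.

**Assumption 3.** We have $\sup_i\|V_i\|_{2,\beta}<\infty$ and $V_1\ne V_0$.

*Remark 1.* Assumption 2 holds for every nonzero constant $\mathbf M$, which is the setting of [1], by integration along lines. It holds when $\mathbf M$ has rank $n$ throughout $\bar{\mathcal E}$, by Poincaré's inequality. It also holds for $\mathbf M(x)=x$, as in the numerical example of [1], because $n\int|u|=-\int x\cdot\nabla|u|$.

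Assumption 3 says that $\pi_0$ is not optimal and that the run converges. Indeed, we shall see that it makes $V_i$ converge in $C^{2,\beta}$ to the solution $V$ of the HJB equation. The bound holds for any run that enters the local quadratic region of [1].

**Theorem 3.1.** *Under Assumptions 1–3, in both the elliptic and parabolic cases, no $W_i$ vanishes identically. There are $q\in(0,1)$ and $\rho\in(1,2)$ such that*

$$\log\|W_i\|=2^i\log q+O(\rho^i),\qquad \|V-V_i\|\sim\|W_i\|,$$

*for every norm with $c\|\cdot\|_{L^1}\le\|\cdot\|\le C\|\cdot\|_{2,\beta}$. Moreover, $K_i:=\|W_i\|_{2,\beta}/q^{2^i}$ is bounded away from zero, and for some $\gamma>0$,*

$$cK_i^{-2}\le\Gamma_i\le CK_i^{-\gamma}.\tag{3.1}$$

Thus accuracy $\epsilon$ takes $\log_2\log(1/\epsilon)+O(1)$ steps, and no non-optimal start does better. The exponent in (1.1) cannot be raised. In the parabolic case, however, the constant can be replaced by a null sequence.

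**Theorem 3.2.** *Under Assumptions 1–3, in the parabolic case, $\Gamma_i\to0$. In fact $\sum_i\Gamma_i^s<\infty$ for some finite $s>0$.*

For exit problems with control in every direction, we determine the error up to a linear factor.

**Theorem 3.3.** *Under Assumptions 1 and 3, in the elliptic case, suppose that $\mathbf M$ has rank $n$ throughout $\bar{\mathcal E}$. Then for $i\ge1$,*

$$c\,q^{2^i}\le\|W_i\|_\infty\le C\,i\,q^{2^i},\qquad K_i\le C^i,\qquad\Gamma_i\ge C^{-i}.$$

The next theorem shows, in every dimension, that the first of these bounds is attained and that the geometric factors are needed.

**Theorem 3.4.** *Under Assumptions 1 and 3, in the elliptic case, let $\mathcal E$ be the unit ball, $\alpha=0$, $\mathbf M=I$ and $\sigma=\sigma_0(|x|)I$. Suppose that $\mathbf b,f,g$ and $\pi_0$ are invariant under the action of the orthogonal group. For a unit vector $\mathbf e$, put*

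$$\theta=\mathbf e^TH_{pp}(\mathbf e,\nabla V(\mathbf e))\,\mathbf e\,/\,\sigma_0(1)^2 .$$

*Then*

$$\frac{\|W_{i+1}\|_\infty}{\|W_i\|_\infty^2}\to\frac\theta4,\qquad\|W_i\|_\infty\sim\frac4\theta\,q^{2^i},\qquad K_i\asymp\Gamma_i^{-1}\asymp2^{(2+\beta)i}.$$

*There is also $\lambda>0$ such that $W_i((1-2^{-i}y)\mathbf e)/\|W_i\|_\infty\to1-e^{-\lambda y}$ for every $y\ge0$.*

*Remark 2.* If $\sigma=I$ and $f=f_0(|x|)-\frac12|\pi|^2$, the constant is $1/4$. It does not depend on the dimension, on $f_0$, on $\mathbf b$ or on the initial policy.

Without symmetry, the behaviour can be quite different.

**Theorem 3.5.** *(a) Under Assumptions 1–3, in the elliptic case, $W_i/\|W_i\|_{C^1}$ converges in $C^1$ neither along the even integers nor along the odd integers.*

*(b) There are an elliptic problem on an interval, with $\alpha>0$, and an initial policy for which Assumptions 1–3 hold and $W_i/q^{2^i}$ converges in $C^{2,\beta}$ to a nonzero limit along each residue class modulo $3$. The three corresponding limits of $\Gamma_i$ are positive and not all equal.*

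*Remark 3.* Several devices in the proofs are classical. The limit defining $\log q$ is the Green function of a superattracting fixed point, as in [7]. Testing a quadratic gradient term against cut-off functions is familiar from solvability theory [8]. Step 1 of Appendix D is the usual energy estimate for a bounded potential, and Step 2 is a logarithmic inequality of Brezis–Gallouët type. The last step of Appendix F is the Lyapunov–Perron method.

## 4. Numerical Example

Take $\mathcal E=(-1,1)$, $dZ=\pi\,dt+dB$, $f=-\pi^2/2$ and $g=\alpha=0$. Then $V=0$ and $\theta=1$, and the algorithm reads

$$V_i''+2\pi_iV_i'=\pi_i^2,\qquad\pi_{i+1}=V_i' .$$

Start from $\pi_0=\epsilon x$. For fixed $i$, to leading order as $\epsilon\to0$, we have $\pi_{i+1}=\int_0^x\pi_i^2$. The error is therefore proportional to $1-x^m$, where $m=2^{i+2}$. Table 1 gives the resulting ratios.

**Table 1.** Limits as $\epsilon\to0$ of the ratio of the error at step $i+1$ to the squared error at step $i$.

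| $i$ | maximum of the error | of its first derivative | of its second derivative |
|---|---|---|---|
| 0 | $2/7\approx0.286$ | $1/7$ | $1/9$ |
| 1 | $4/15\approx0.267$ | $1/15$ | $1/49$ |
| 2 | $8/31\approx0.258$ | $1/31$ | $1/225$ |
| 3 | $16/63\approx0.254$ | $1/63$ | $1/961$ |
| general | $m/(4m-2)$ | $1/(2m-1)$ | $1/(m-1)^2$ |

The first ratio tends to $1/4$ and the others tend to zero, while $1-x^m$ develops an exponential boundary layer. Theorem 3.4 shows that this picture requires neither a monomial start nor the limit $\epsilon\to0$.

## 5. Conclusions

Under Assumptions 1–3 the PIA has order exactly two. Its error constant in the Schauder norm vanishes in the parabolic case, and may vanish or fail to exist in the elliptic case. Three questions remain.

1. Can the factor $i$ be removed from Theorem 3.3?
2. Does $\Gamma_i$ always decay geometrically in the parabolic case?
3. What does $\Gamma_i$ do for a typical initial policy in an elliptic problem without symmetry?

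## Appendix

### A. The recursion for the increments

By Assumption 1, $H$ is smooth, with $H_p=\mathbf M\pi+\mathbf b$ and $H_{pp}=\mathbf M(-f_{\pi\pi})^{-1}\mathbf M^T$ at the maximiser. The equation for $V_{i+1}$ is

$$(\partial_t-a:D^2+\alpha)V_{i+1}=H(x,\nabla V_i)+b_i\cdot\nabla W_i,\qquad b_i=H_p(x,\nabla V_i).$$

Subtracting consecutive equations, as in [1], gives

$$\mathcal L_{i+1}W_{i+1}=Q_i[\nabla W_i]\tag{A.1}$$

with zero boundary values, where

$$\mathcal L_i=\partial_t-a:D^2-b_i\cdot\nabla+\alpha,\qquad Q_i=\int_0^1(1-s)H_{pp}(x,\nabla V_i+s\nabla W_i)\,ds .$$

By Assumption 3, $b_i$ and $Q_i$ are bounded in $C^{0,\beta}$, the spatial derivatives of $b_i$ are bounded, and $Q_i[p]\ge c|\mathbf M^Tp|^2$. The choice of $\pi_1$ gives $\mathcal L_0W_0\ge0$. Hence $\mathcal L_iW_i\ge0$ and $W_i\ge0$ for all $i$.

We use the Schauder and $L^p$ estimates [9, Chapters 6 and 9], [10, Chapter IV] in the following form. If $\mathcal L_iu=F$ with zero boundary values, then

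$$\|u\|_{2,\beta}\le C\|F\|_{0,\beta},\qquad\|u\|_\infty+\|\nabla u\|_\infty\le C\|F\|_{L^{n+3}}.\tag{A.2}$$

The first holds for $u\in C^{2,\beta}$. The second holds for the unique strong solution with any $F\in L^{n+3}$.

Put $N_i=\|W_i\|_{2,\beta}$. By (A.2) and interpolation, there is $\varepsilon\in(0,1)$ with

$$N_{i+1}\le C\|\nabla W_i\|_\infty\|\nabla W_i\|_{0,\beta}\le C\|W_i\|_{L^1}^{\varepsilon}N_i^{2-\varepsilon}\le C_0N_i^2.\tag{A.3}$$

The $V_i$ increase and are bounded, so $\|W_i\|_{L^1}\to0$. By (A.3), $N_i\to0$ and then $\sum N_i<\infty$. Thus $V_i\to V$ in $C^{2,\beta}$. Also $(C_0N_i)^{2^{-i}}$ decreases to a limit $q\in[0,1)$.

### B. Proof of Theorem 3.1

*Step 1: a reverse inequality.* For $0<\tau<1$, let $\mathcal D_\tau=(0,(1-\tau)T)\times\mathcal E$ in the parabolic case and $\mathcal D_\tau=\mathcal E$ in the elliptic case. Let $\varphi$ be smooth on $\bar{\mathcal E}$ and comparable to the distance from $\partial\mathcal E$.

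Multiply (A.1) by $\varphi$. In the parabolic case, multiply also by a time cut-off that equals $1$ on $\mathcal D_\tau$ and $0$ outside $\mathcal D_{\tau/2}$. Integrate by parts until no derivative falls on $W_{i+1}$. There are no boundary terms, since $\varphi$ and $W_{i+1}$ both vanish on $\partial\mathcal E$ and $W_{i+1}$ vanishes at $t=0$. We obtain

$$\int_{\mathcal D_\tau}\varphi\,|\mathbf M^T\nabla W_i|^2\le\frac C\tau\int_{\mathcal D_{\tau/2}}W_{i+1}.$$

For $0<\delta\le1/e$, the set $\{\varphi<\delta\}$ has measure at most $C\delta$, and $\int_{\{\varphi\ge\delta\}}\varphi^{-1}\le C\log(1/\delta)$. Assumption 2 and the Cauchy–Schwarz inequality give

$$\int_{\mathcal D_\tau}W_i\le C\delta N_i+C\Big(\frac{\log(1/\delta)}\tau\int_{\mathcal D_{\tau/2}}W_{i+1}\Big)^{1/2}.\tag{B.1}$$

In particular, $W_{i+1}\equiv0$ would imply $W_i\equiv0$. So no $W_i$ vanishes identically.

*Step 2: iteration.* Fix $i$ and put

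$$\eta_i=\|W_i\|_{L^1}/N_i,\qquad v_j=W_{i+j}/(C_0N_i)^{2^j}.$$

Then $\|v_j\|_{2,\beta}\le1/C_0$, and by homogeneity (B.1) holds for the pair $v_j,v_{j+1}$. Let $\tau$ be a small fixed multiple of $\eta_i$, and let $m_j$ be the integral of $v_j$ over $\mathcal D_{2^{-j}\tau}$. Then $m_0\asymp\eta_i$ and $m_j\le C$.

Apply (B.1) with $\delta=\delta_j$, a fixed multiple of $m_j$ small enough that $\delta_j\le1/e$ and the first term is absorbed. This gives

$$m_{j+1}\ge c\,2^{-j}\tau\,m_j^2/\log(1/\delta_j).$$

In terms of $\ell_j=\log(1/\delta_j)\ge1$,

$$\ell_{j+1}\le2\ell_j+\log\ell_j+C(j+\ell_0).$$

Using $\log\ell_j\le\ell_j$, we first get $\ell_j\le C3^j\ell_0$. Hence $\log\ell_j\le C(j+\ell_0)$, and the recursion then gives $\ell_j\le A2^j\ell_0$ with $A\ge1$ independent of $i$ and $j$. Therefore $N_{i+j}\ge c\,(c\,\eta_i^AN_i)^{2^j}$. Taking $2^j$-th roots and letting $j\to\infty$, we find

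$$c\,\eta_i^AN_i\le q^{2^i}\le C_0N_i .$$

*Step 3: conclusion.* It follows that $q>0$, $K_i\ge1/C_0$ and $\eta_i\le CK_i^{-1/A}$. Since $\Gamma_i=K_{i+1}/K_i^2$, (A.3) gives

$$cK_i^{-2}\le\Gamma_i\le C\eta_i^{\varepsilon}\le CK_i^{-\gamma},\qquad\gamma=\varepsilon/A .$$

This proves (3.1). It also gives $K_{i+1}\le CK_i^{\rho}$ with $\rho=2-\gamma$, so $\log K_i=O(\rho^i)$. The same chain then gives $\log\eta_i=O(\rho^i)$.

The formula for $\log\|W_i\|$ thus holds for the $L^1$ and $C^{2,\beta}$ norms, and so for all intermediate ones. Finally, $\|V-V_i-W_i\|_{2,\beta}\le\sum_{j>i}N_j=o(\|W_i\|_{L^1})$. ∎

From now on we write $u_i=W_i/q^{2^i}$ and $\kappa_i=\|u_i\|_\infty$. The $u_i$ also satisfy (A.1). The logarithms of $\kappa_i$, $\|\nabla u_i\|_\infty$ and $K_i$ are all $o(2^i)$.

### C. Proof of Theorem 3.2

Let $p=n+3$ and $D_i(t)=\sup_{s\le t}\|\nabla u_i(s,\cdot)\|_\infty$. This function is continuous, vanishes at $0$, and is at most $K_i$. Cut off the right-hand side of (A.1) after time $t$, which leaves the solution unchanged up to time $t$. Then (A.2) gives

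$$D_{i+1}(t)^p\le C_1\int_0^tD_i(s)^{2p}\,ds.\tag{C.1}$$

Define $\delta$ by $C_1T\delta^p=\frac12$. The numbers $x_i=C_1TD_i(T)^p$ satisfy $x_{i+1}\le x_i^2$ and $\log x_i=o(2^i)$. Hence $x_i\ge1$ for every $i$, so there is a first time $t_i\in(0,T)$ at which $D_i=\delta$.

Taking $t=t_{i+1}$ in (C.1), we get

$$\delta^p\le\tfrac12\delta^p+C_1(t_{i+1}-t_i)^+K_i^{2p}.$$

Thus $t_{i+1}-t_i\ge cK_i^{-2p}$. Since all $t_i$ lie in $(0,T)$, we have $\sum K_i^{-2p}<\infty$. By (3.1), $\sum\Gamma_i^{2p/\gamma}<\infty$. ∎

### D. Proof of Theorem 3.3

Here $Q_i[p]\asymp|p|^2$. We call a ball $B_r$ *interior* if the concentric ball $B_{2r}$ lies in $\mathcal E$, and write $\langle\cdot\rangle_{B_r}$ for the mean over $B_r$. We shall twice use the following fact about positive sequences, which follows by iteration:

$$y_j\le C4^j\sqrt{y_{j+1}}\ \ (j\ge0),\quad\log y_j=o(2^j)\quad\Longrightarrow\quad y_0\le16C^2.\tag{D.1}$$

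*Step 1: the lower bound.* Let $m=\|W_i\|_\infty$ and $\psi=mW_i-\frac12W_i^2\le\frac12m^2$. Then

$$\mathcal L_i\psi=(m-W_i)\mathcal L_iW_i+a[\nabla W_i]+\tfrac12\alpha W_i^2\ge c|\nabla W_i|^2 .$$

Since $|b_{i+1}-b_i|\le C|\nabla W_i|$, we have $\mathcal L_{i+1}\psi\ge(c-Cm)|\nabla W_i|^2$. For large $i$, comparison with (A.1) gives $W_{i+1}\le C\psi$, so $\kappa_{i+1}\le C\kappa_i^2$. As $\log\kappa_i=o(2^i)$, this forces $\kappa_i\ge c$.

*Step 2: a logarithmic inequality.* Let $u\in C^1(\bar{\mathcal E})$ vanish on $\partial\mathcal E$, and suppose that $\langle|\nabla u|\rangle_{B_r}\le A/r+B$ for all interior balls. We claim that

$$\|u\|_\infty\le CA\log(e+\|\nabla u\|_\infty/A)+CB.\tag{D.2}$$

Let $z$ be a boundary point nearest to $x$, and let $\delta=|x-z|$. Follow the mean of $u$ over $B_r(x)$ as $r$ grows from $0$ to $\delta/2$. Then follow its mean over $B_r(z+2r(x-z)/\delta)$ as $r$ returns to $0$. All these balls are interior. The mean passes from $u(x)$ to $0$, and its derivative in $r$ is bounded by $C\min(\|\nabla u\|_\infty,A/r+B)$. Integration gives (D.2).

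*Step 3: a crude bound.* Test (A.1) against a smooth cut-off for an interior ball, and integrate by parts twice. This gives $\int_{B_r}|\nabla u_i|^2\le Cr^{n-2}\kappa_{i+1}$.

Now apply (D.2) with $A=C\sqrt{\kappa_{i+1}}\ge c$ and $B=0$. We obtain $\kappa_i\le C2^i\sqrt{\kappa_{i+1}}$. By (D.1) with $y_j=4^{-i}\kappa_{i+j}$, we have $\kappa_i\le C4^i$. Consequently

$$\bar\kappa_i:=\sup_{j\ge0}4^{-j}\kappa_{i+j}\le C4^i .$$

*Step 4: a bound at every scale.* Fix $i$ and an interior ball $B_r$. Put

$$r_j=(2-2^{-j})r,\qquad x_j=r^{2-n}\int_{B_{r_j}}|\nabla u_{i+j}|^2 .$$

Test the equation for $u_{i+j+1}$ against a cut-off between $B_{r_j}$ and $B_{r_{j+1}}$, with gradient at most $C2^j/r$. One integration by parts and the Cauchy–Schwarz inequality give

$$x_j\le C2^j\sqrt{x_{j+1}}+Cr^24^j\bar\kappa_i .$$

So $y_j=1+x_j/(1+r^2\bar\kappa_i)$ satisfies the hypotheses of (D.1), with a constant independent of $i$ and of the ball. Hence

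$$\langle|\nabla u_i|\rangle_{B_r}\le C\big(r^{-1}+\sqrt{\bar\kappa_i}\big).\tag{D.3}$$

*Step 5: the Schauder norm.* For small $r$, every $x\in\bar{\mathcal E}$ lies within distance $Cr$ of an interior ball of radius $r$. On this ball, $\nabla u_i$ differs from its first-order Taylor polynomial at $x$ by at most $CK_ir^{1+\beta}$. The value of an affine function at $x$ is bounded by a constant times its mean modulus on the ball. By (D.3),

$$\|\nabla u_i\|_\infty\le C(r^{-1}+2^i+K_ir^{1+\beta}).$$

Take $r=c/\Lambda$, where $\Lambda=K_i^{1/(2+\beta)}+2^i$. Then $\|\nabla u_i\|_\infty\le C\Lambda$. The first inequality in (A.3) and interpolation give

$$K_{i+1}\le C\|\nabla u_i\|_\infty^{(2+\beta)/(1+\beta)}K_i^{\beta/(1+\beta)}.\tag{D.4}$$

Thus $K_{i+1}\le C\Lambda^{2+\beta}\le C(K_i+8^i)$, and so $K_i\le C^i$ for $i\ge1$. The bound on $\Gamma_i$ follows from (3.1).

*Step 6: the supremum norm.* By (D.2), (D.3) and Step 5, $\kappa_i\le C(i+\sqrt{\bar\kappa_i})$. Apply this at $i+j$ and use $\bar\kappa_{i+j}\le4^j\bar\kappa_i$. We get $\bar\kappa_i\le C(i+\sqrt{\bar\kappa_i})$, whence $\kappa_i\le\bar\kappa_i\le Ci$. ∎

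### E. Proof of Theorem 3.4

By uniqueness, $W_i(x)=w_i(|x|)$. Let $\hat b_i(r)$ be the radial component of $b_i$, and let $\hat Q_i(r)=\mathbf e^TQ_i(r\mathbf e)\mathbf e$. Put

$$\omega_i(r)=r^{n-1}\exp\Big(-\int_r^1 2\hat b_i/\sigma_0^2\Big),\qquad P_i=-\omega_iw_i' .$$

Then (A.1) becomes

$$P_{i+1}(r)=\int_0^rk_iP_i^2,\qquad k_i=\frac{2\,\omega_{i+1}\hat Q_i}{\sigma_0^2\,\omega_i^2}\asymp r^{1-n}.\tag{E.1}$$

We have $\log(k_{i+1}/k_i)=O(2^{-i})$ uniformly, and $k_i(1)\to\theta$.

Let $(r_0,1]$ be the set where $P_1>0$. For $i\ge2$, $P_i$ vanishes on $[0,r_0]$ and increases strictly on $[r_0,1]$. On $(r_0,1]$ define $G_i=2^iP_i/P_{i-1}^2$. By (E.1),

$$(\log P_i)'=\frac{2^ik_{i-1}}{G_i},\qquad G_{i+1}(r)=\frac1{P_i(r)^2}\int_{r_0}^r\frac{k_i}{k_{i-1}}\,G_i\,d(P_i^2).\tag{E.2}$$

The second formula is an average, which we represent by random maps. Let $U_i$ be independent and uniform on $(0,1)$, and set

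$$F_i(r)=P_i^{-1}\big(\sqrt{U_i}\,P_i(r)\big),\qquad X_{m,i}=F_m\circ\dots\circ F_{i-1}.$$

Each $F_i$ is increasing and satisfies $F_i(r)\le r$. For $i\ge m\ge2$, uniformly in $i$ and $r$,

$$G_i(r)=e^{O(2^{-m})}\,E\,G_m(X_{m,i}(r)).\tag{E.3}$$

*Step 1: upper bounds.* By (E.1), $w_i'=O(r^{2^i})$ for each fixed $i$. Fix $m_0\ge3$ such that $\int_0^1r^{1-n}P_{m_0-1}^{2/3}\,dr<\infty$. Monotonicity gives $P_{m_0}\le CP_{m_0-1}^{4/3}$, so $G_{m_0}^2\le C/P_{m_0}$.

Put $h_i(r)=E[1/P_{m_0}(X_{m_0,i}(r))]$. Then $h_{i+1}(r)=E\,h_i(F_i(r))$, and $G_i^2\le Ch_i$ by (E.3) and Jensen's inequality.

Suppose that $h_i\le B_iP_i^{-\nu_i}$ with $B_i\ge1$ and $0<\nu_i\le1$. This holds at $i=m_0$ with $B_i=\nu_i=1$. Since $P_i^{-2}\le G_{i+1}/P_{i+1}$,

$$h_{i+1}\le\frac{B_iP_i^{-\nu_i}}{1-\nu_i/2}\le C^{\nu_i}B_i\,P_{i+1}^{-\nu_i/2}\,h_{i+1}^{\nu_i/4}.$$

The bound therefore holds at $i+1$, with

$$\nu_{i+1}=\frac{2\nu_i}{4-\nu_i},\qquad B_{i+1}=(C^{\nu_i}B_i)^{4/(4-\nu_i)}.$$

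The quantity $1/\nu_i-1/2$ doubles at each step. So $\nu_i=O(2^{-i})$, and $B_i$ is bounded.

Fix $r_1\in(r_0,1)$. By (E.1), $P_{i+1}(r+\delta)\ge c\delta P_i(r)^2$. Using this with $\delta$ a small multiple of $2^{-i}$ gives $P_i(r_1)\ge c^{2^i}$. Hence $h_i\le C$ on $[r_1,1]$. For $r\in[r_1,1]$ and $i\ge m\ge m_0$, we conclude that

$$G_i(r)\le C,\qquad E\,G_m(X_{m,i}(r))^2\le Ch_i(r)\le C.\tag{E.4}$$

*Step 2: a lower bound.* Since $k_j\ge c$,

$$E[r-F_j(r)]=P_j(r)^{-2}\int_{r_0}^rP_j^2\le C2^{-j}G_{j+1}(r).$$

Summing over the steps of $X_{m,i}$ and using (E.4), we get $E[r-X_{m,i}(r)]\le C2^{-m}$ for $r\ge r_1$.

Let $r_2=(1+r_1)/2$ and fix a large $m$. For $r\ge r_2$, we have $X_{m,i}(r)\ge r_1$ with probability at least $\frac12$. As $\min_{[r_1,1]}G_m>0$, (E.3) gives $G_i\ge c$ on $[r_2,1]$. Thus

$$(\log P_i)'\asymp2^i\quad\text{on }[r_2,1].\tag{E.5}$$

*Step 3: convergence.* Fix $m\ge m_0$ and $y\ge0$. Since $X_{m,i+1}(1)=X_{m,i}(F_i(1))$, the sequence $X_{m,i}(1)$ decreases to a limit $X_m\ge X_{m_0}$. The bound $h_i(1)\le C$ shows that $X_{m_0}>r_0$ almost surely.

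The event $F_i(1)\le1-2^{-i}y$ is independent of the map $X_{m,i}$. By (E.5), its probability is at least $e^{-Cy}$ for large $i$. Monotonicity then gives

$$0\le e^{-Cy}E[X_{m,i}(1)-X_{m,i}(1-2^{-i}y)]\le E[X_{m,i}(1)-X_{m,i+1}(1)]\to0 .$$

So $X_{m,i}(1-2^{-i}y)\to X_m$ in probability. By (E.3) and the uniform integrability in (E.4), every limit point of $G_i(1-2^{-i}y)$ equals $e^{O(2^{-m})}E\,G_m(X_m)$. As $m$ is arbitrary, $G_i(1-2^{-i}y)$ converges to a number $G\in(0,\infty)$ that does not depend on $y$.

*Step 4: the constant.* Put $\lambda=\theta/G$. By (E.2) and bounded convergence,

$$P_i(1-2^{-i}y)/P_i(1)\to e^{-\lambda y}.$$

By (E.5), this ratio is at most $e^{-cy}$ while $1-2^{-i}y\ge r_2$. For $r\le r_2$,

$$|w_i'(r)|\le CN_i\min(r,\,r^{1-n}e^{-c2^i})\le CN_ie^{-c2^i/n},$$

which is $o(\|W_i\|_\infty)$ by Theorem 3.1. Integrating $w_i'$ from the boundary gives the stated profile, together with

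$$\|W_i\|_\infty\sim2^{-i}P_i(1)/\lambda .$$

Since $P_{i+1}(1)\sim2^{-i-1}GP_i(1)^2$, we obtain $\kappa_{i+1}/\kappa_i^2\to G\lambda/4=\theta/4$.

Now $x_i=\log(\theta\kappa_i/4)$ is $o(2^i)$, so

$$x_i=\sum_{j\ge0}2^{-j-1}(2x_{i+j}-x_{i+j+1})\to0 .$$

Thus $\kappa_i\to4/\theta$ and $\|\nabla u_i\|_\infty\asymp2^i$.

By (D.4), $z_i=2^{-(2+\beta)i}K_i$ satisfies $z_{i+1}\le Cz_i^{\beta/(1+\beta)}$, so it is bounded above. The interpolation inequality $\|\nabla u_i\|_\infty^{2+\beta}\le C\kappa_i^{1+\beta}K_i$ bounds it below. The estimate of $\Gamma_i=K_{i+1}/K_i^2$ follows. ∎

### F. Proof of Theorem 3.5

**Part (a).** Let $\mathcal L=\lim\mathcal L_i$ and $Q=\lim Q_i$. Let $\mathcal Tu$ solve $\mathcal L(\mathcal Tu)=Q[\nabla u]$ with zero boundary values. By Assumption 2, $\mathcal Tu\ne0$ whenever $u\ne0$ vanishes on the boundary.

Suppose that $W_i/\|W_i\|_{C^1}\to u$ in $C^1$ along one parity class. By (A.1) and (A.2), $W_{i+2}/\|W_i\|_{C^1}^4\to\mathcal T^2u$ in $C^1$ along that class. So $\mathcal T^2u$ is a positive multiple of $u$. Rescaling gives $v\ne0$ with $\mathcal T^2v=v$.

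With $\tilde v=\mathcal Tv$, we have

$$\mathcal L(v-\tilde v)+Q\nabla(v+\tilde v)\cdot\nabla(v-\tilde v)=0 .$$

The maximum principle gives $v=\tilde v$. Then $\mathcal Lv-(Q\nabla v)\cdot\nabla v=0$, and the maximum principle gives $v=0$. This is a contradiction.

**Part (b).** *Step 1: a spiral.* Let $p=(p_0,p_1,p_2)$ be the maximal solution of

$$dp_{j+1}/d\xi=-p_j^2\quad(j\bmod3),\qquad p(0)=(2,-1,-1).$$

With $\zeta=(-1+\mathrm i\sqrt3)/2$, write $p_j=S+2\operatorname{Re}(z\zeta^j)$. Then $S(0)=0$, $z(0)=1$ and

$$S'=-S^2-2|z|^2,\qquad z'=-\bar\zeta(2Sz+\bar z^2).$$

By uniqueness $z$ never vanishes, so $S$ has the sign of $-\xi$. On either side of $0$, put $w=z/S$ and $d\tau=-S\,d\xi$, so that $\tau$ increases with $|\xi|$. Then

$$\frac{dw}{d\tau}=-(2+\mathrm i\sqrt3)w+\bar\zeta\bar w^2-2|w|^2w,\qquad\frac{d\log|S|}{d\tau}=1+2|w|^2 .$$

In particular, $d|w|/d\tau\le-|w|$. If $\tau$ stayed bounded at one end of the interval of existence, then so would $w$, $S$ and $\xi$, and the solution could be continued. So at both ends $\tau\to\infty$, $w\to0$ and $d\arg w/d\tau\to-\sqrt3$.

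For $\ell\in\mathbb R^3\setminus\{0\}$,

$$\ell\cdot p=S\Big(\sum_j\ell_j+2\operatorname{Re}\Big(w\sum_j\ell_j\zeta^j\Big)\Big).$$

If $\sum\ell_j\ne0$, this has opposite signs near the two ends. Otherwise $\sum\ell_j\zeta^j\ne0$, and it changes sign because $w$ rotates. By compactness of the unit sphere, there is a compact interval $J$, with $0$ in its interior, on which every such $\ell\cdot p$ takes a positive value.

*Step 2: a cycle without discounting.* Let $m_0(\xi)=1+\chi(\xi/\delta)$, where $\chi$ is a smooth, compactly supported function with $0\le\chi\le1$ and $\chi(0)=1$. By Step 1, the function $\ell\mapsto\int_Jm_0e^{\ell\cdot p}$ is coercive, uniformly in $\delta$. It therefore has a minimiser $\ell$, bounded uniformly in $\delta$. At this minimiser, $m=m_0e^{\ell\cdot p}$ satisfies $\int_Jp_jm\,d\xi=0$ for each $j$.

Change variable by $dx=m\,d\xi$, and let $\mathcal E$ be the interior of the image of $J$. The primitives $\phi_j=\int p_j\,dx$, taken from the left endpoint, vanish at both endpoints. With $\alpha=0$, they solve

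$$-\phi_{j+1}''+\alpha\phi_{j+1}=(\phi_j')^2/m.\tag{F.1}$$

Thus $-\phi_{j+1}''$ is the product of $p_j^2e^{-\ell\cdot p}$ and $1/m_0$. As $\delta\to0$, the first factor stays uniformly Lipschitz. The second equals $1$ outside an interval shrinking to $\xi=0$, and its Hölder seminorm tends to infinity. Hence

$$\|\phi_1\|_{2,\beta}/\|\phi_2\|_{2,\beta}\to p_0(0)^2/p_1(0)^2=4 .$$

Fix $\delta$ so that these two norms differ.

*Step 3: positive discounting.* Keep $p$ fixed and regard $\ell$ in $m=m_0e^{\ell\cdot p}$ as a parameter. Solve

$$d\phi_j/d\xi=m\tilde p_j,\qquad d\tilde p_{j+1}/d\xi=-\tilde p_j^2+\alpha m\phi_{j+1},$$

with $\phi=0$ and $\tilde p=p$ at the left end of $J$. At $\alpha=0$, the value of $\phi$ at the right end is $\int_Jpm$. Its derivative in $\ell$ is the positive definite matrix $\int_Jpp^Tm$.

For small $\alpha>0$, the implicit function theorem now gives a smooth $m>0$ and nonzero solutions of (F.1) with zero boundary values. By continuity, their norms are not all equal.

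*Step 4: a run of the PIA.* Take $\sigma=\sqrt2$, $\mathbf M=1$, $\mathbf b=g=0$ and $f=-m\pi^2/4$. Then $H(x,p)=p^2/m$ and $V=0$.

One step of the PIA sends the function $-\epsilon v$ to $-\epsilon^2\Phi(v,\epsilon)$, where $\Phi=\Phi(v,\epsilon)$ solves

$$-\Phi''+\alpha\Phi+2\epsilon v'\Phi'/m=(v')^2/m$$

with zero boundary values. The map $\Phi:X\times\mathbb R\to X$ is smooth, where $X$ is $C^{2,\beta}$ with zero boundary values. Three steps send $-\epsilon v$ to $-\epsilon^8\Psi(v,\epsilon)$, where $\Psi$ is smooth and $\Psi(\phi_0,0)=\phi_0$.

The derivative $A=D_v\Psi(\phi_0,0)$ is compact, because it is bounded from $C^{1,\beta}$ to $X$. Choose $\varrho\in(0,1)$ so that the circle of radius $\varrho$ misses the spectrum of $A$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for the inside and outside of this circle. Let $Y$ be the space of sequences in $X$ with norm $\sup_k\varrho^{-k}\|y_k\|$. The formula

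$$y_k=\sum_{l<k}A^{k-1-l}\Pi_-h_l-\sum_{l\ge k}A^{k-1-l}\Pi_+h_l$$

defines a bounded operator $h\mapsto y$ on $Y$ and solves $y_{k+1}=Ay_k+h_k$.

Now take

$$h_k(y)=\Psi(\phi_0+y_k,\epsilon^{8^k})-\phi_0-Ay_k .$$

As a map on a small ball of $Y$, this has size $O(\|y\|^2+\epsilon)$ and Lipschitz constant $O(\|y\|+\epsilon)$. For small $\epsilon>0$, the contraction principle gives $y\in Y$ with

$$\phi_0+y_{k+1}=\Psi(\phi_0+y_k,\epsilon^{8^k})\quad\text{for all }k .$$

Let $\pi_0$ be the maximising policy for the function $-\epsilon(\phi_0+y_0)$. Then $V_i=-\epsilon^{2^{i+1}}(\phi_{i+1}+o(1))$ in $X$. Assumptions 1–3 hold, $q=\epsilon^2$, and

$$W_i/q^{2^i}-\phi_{i+1}\to0,\qquad\Gamma_i-\|\phi_{i+2}\|_{2,\beta}/\|\phi_{i+1}\|_{2,\beta}^2\to0 .$$

Suppose that the three limits had a common value $\Gamma$. The positive numbers $\Gamma\|\phi_j\|_{2,\beta}$ would then form a periodic orbit of $x\mapsto x^2$, so they would all equal $1$. This contradicts Step 3. ∎
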